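# How Many Shapes Can Fit One Region? Sharp Bounds for Generalised Gaussian Feature Extraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalised Gaussian models describe an image region by a shape and a scale, obtained by minimising a non-convex criterion. We determine how ambiguous the shape can be. We first exhibit a law, unique up to scale, that every shape fits equally well. From it we deduce that the likelihood of $n$ pixels has $O(n^{2/3})$ stationary points, and that it can have this many *global* maximisers, up to a constant factor. On a bounded range of shapes the sharp order is $n^{1/2}$, and the worst Łojasiewicz exponent is $1-\Theta(n^{-1/2})$. The lower bounds carry over to the joint recovery model of Chouzenoux, Corbineau, Pesquet and Scrivanti when its noise level is low and its scale prior is weak. A fixed scale prior, by contrast, bounds the ambiguity of a region independently of its size.

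**Keywords:** Generalised Gaussian distribution; Shape parameter; Multiple maxima; Łojasiewicz exponent; Equal-weight quadrature

## 1 Introduction

The exponent $p$ of a generalised Gaussian density is a standard descriptor of textures [2] and of tissues in ultrasound images [3]. In [1], Chouzenoux, Corbineau, Pesquet and Scrivanti make it an optimisation variable, together with the image and a scale map, and segment the image by thresholding it. They prove that bounded sequences generated by their algorithm, P-SASL-PAM, converge to a critical point. The proof derives the Kurdyka–Łojasiewicz property from the definability of the Gamma function. It gives neither the number of competing solutions nor the Łojasiewicz exponent, which governs the speed of proximal methods [4].

Earlier uniqueness results concern other regimes. For samples drawn from the model, the likelihood equation and its solution have been studied as the sample size tends to infinity [5, 6]. For a known shape, the scatter estimate is unique even in the multivariate case [7, 8]. Unbounded numbers of likelihood critical points are known for Gaussian mixtures [9]. For a single generalised Gaussian with unknown shape, we know of no earlier bound on the growth of this number with the sample size.

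In this paper we ask how far a region can fail to determine its shape. The answer depends on the normalising term $\ln\Gamma(1+1/p)$. A theorem of Alzer and Berg [10, 11] implies that this term can be cancelled exactly, for all $p$ at once, by the moments of one probability law. A sample has many stationary shapes only if it imitates this law closely. Since every pixel has weight $1/n$, the question becomes one of equal-weight quadrature.

Several of our tools come from that subject. Locating a node and then bounding its weight is Bernstein's method (see [12]). Constructing nodes by a fixed-point argument follows Kane [13] and Bondarenko, Radchenko and Viazovska [14]. The use of Blaschke products for exponential sums follows Newman [15]. Beyond exactness of a quadrature, we need to control the sign of its error for every $p>0$.

Our contributions are (i) the identification of the shapeless law; (ii) the sharp order $\min\{\sqrt{nb},n^{2/3}\}$ for the numbers of stationary and of optimal shapes in $(0,b)$; (iii) instances of the full objective of [1] with prescribed global minimisers, or with slow convergence; (iv) a bound independent of $n$ under a fixed Gaussian scale prior.

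Section 2 introduces the model and proves (i). Section 3 proves (ii), and Section 4 proves (iii) and (iv). Section 5 concludes.

## 2 Model Formulation

### 2.1 Variational Model

Set $G(p)=\ln\Gamma(1+1/p)$ and $C_\delta(t)=\sqrt{t^2+\delta_1^2}-\delta_2$, where $0<\delta_2<\delta_1$. For $0<a<b$, the smoothed objective of [1] is defined on $\mathbb R^n\times[a,b]^n\times\mathbb R^n$ by
$$
\Theta(x,p,\beta)=\frac{\|y-Kx\|^2}{2\sigma^2}+\sum_{i=1}^n\Big(C_\delta(x_i)^{p_i}e^{-p_i\beta_i}+G(p_i)+\beta_i+\frac{(\beta_i-\mu_\beta)^2}{2\sigma_\beta^2}\Big)+\lambda\,\mathrm{TV}(p)+\zeta\,\mathrm{TV}(\beta).
$$
We only use that TV is a seminorm vanishing exactly on constant vectors.

Consider a region on which $p$ and $\beta$ are constant. Put $u_i=C_\delta(x_i)$ and $\kappa=\sigma_\beta^{-2}$. The features of the region minimise
$$
J_u^\kappa(p,\beta)=M_u(p)e^{-p\beta}+G(p)+\beta+\frac\kappa2(\beta-\mu_\beta)^2,\qquad M_u(p)=\frac1n\sum_{i=1}^nu_i^p .
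$$
We allow any $u\in(0,\infty)^n$ and call $L_u^\kappa(p)=\min_\beta J_u^\kappa(p,\beta)$ the *profile*. Since $\partial_\beta^2J_u^\kappa>0$, the profile is analytic, and its stationary points correspond to those of $J_u^\kappa$.

The *Łojasiewicz exponent* of a function $F$ at a critical point $z^*$ is the infimum of those $\alpha$ for which $\operatorname{dist}(0,\partial F(z))\ge c|F(z)-F(z^*)|^\alpha$ near $z^*$, for some $c>0$. By the Morse lemma with parameters, $J_u^\kappa=L_u^\kappa(p)+v^2$ in local coordinates $(p,v)$. Hence the exponent of $J_u^\kappa$ is $1-1/r$ when $L_u^\kappa-L_u^\kappa(p^*)$ vanishes to order $r\ge2$ at $p^*$.

For the flat prior $\kappa=0$ we drop the superscript. The optimal $\beta$ is then $p^{-1}\ln(pM_u(p))$, so
$$
L_u(p)=\frac1p\ln\frac{M_u(p)}{h(p)},\qquad h(p)=\frac1{e\,p\,\Gamma(1+1/p)^p}. \tag{1}
$$
Rescaling $u$ adds a constant to $L_u$. When $u_i=|x_i|$, the function $-n(L_u+\ln2)$ is the usual profile log-likelihood of a centred generalised Gaussian sample.

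Below, $c$ and $C$ denote positive constants that may change from line to line. We write $\asymp$ for two-sided bounds up to constants, and $\hat f$ for the Laplace transform.

### 2.2 A Law Without a Shape

**Lemma 1.** *There is a non-increasing probability density $w$ on $[0,\infty)$ such that $\hat w=h$ and $w(t)\asymp(1+t)^{-2}$.*

*Proof.* By [11, Remark 1.4], which rests on [10], $h$ is a Stieltjes transform. This means that $h(p)=h_\infty+\int(s+p)^{-1}d\varrho(s)$, with $h_\infty\ge0$ and $\varrho$ a positive measure on $[0,\infty)$. Since $ph(p)$ has a finite positive limit at infinity, $h_\infty=0$ and $\varrho$ is finite and non-zero. Thus $w(t)=\int e^{-st}d\varrho(s)$ is bounded, positive and non-increasing, and $\hat w=h$.

Stirling's formula gives
$$
\ln h(z)=\frac z2\ln\frac z{2\pi}+O(|z|^2)\qquad(z\to0,\ |\arg z|\le\pi/4). \tag{2}
$$
By Cauchy's estimates, this expansion may be differentiated on the real axis. Hence $h(0+)=1$ and $h''(p)\sim1/(2p)$.

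Karamata's Tauberian theorem [16, XIII.5] now yields $\int_0^Tt^2w\sim T/2$. So $\int_T^{2T}t^2w\sim T/2$. This integral lies between $\frac73T^3w(2T)$ and $\frac73T^3w(T)$, which proves the estimate. ∎

We call the law of $e^{-T}$, where $T$ has density $w$, the *shapeless law*. The profile of a positive random variable $U$ is defined by (1), with $\mathbb EU^p$ in place of $M_u(p)$.

**Proposition 1.**

(i) *The profile of $U$ is finite and constant on some open interval if and only if a multiple of $U$ has the shapeless law. It is then constant on $(0,\infty)$.*

(ii) *Let $U_1,U_2,\dots$ be independent with the shapeless law, and let $\hat p_n$ minimise $L_{(U_1,\dots,U_n)}$ on $[a,b]$. Almost surely, every point of $[a,b]$ is a cluster point of $(\hat p_n)$.*

*Proof.* (i) The profile equals $v$ on an interval exactly when $\mathbb E(e^{-v}U)^p=h(p)$ there. Apply Lemma 1 and the uniqueness theorem for Mellin transforms.

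(ii) The functions $X_i(p)=U_i^p-h(p)$ are bounded, centred, i.i.d. elements of the Hilbert space $H^1(a,b)$. By the compact law of the iterated logarithm [17, Chapter 8], the sequence $(2n\ln\ln n)^{-1/2}\sum_{i\le n}X_i$ almost surely has cluster set
$$\mathcal K=\{\mathbb E[\xi X_1]:\mathbb E\xi^2\le1\}.$$

The positive multiples of elements of $\mathcal K$ form a dense subspace of $C[a,b]$. Indeed, if a signed measure $\nu$ annihilates them, then $\int e^{-pt}d\nu(p)$ is constant in $t>0$. Letting $t\to\infty$ shows that the constant is zero, so $\nu=0$.

Given $p^*$ and $\varepsilon>0$, we can therefore choose $f\in\mathcal K$ such that all minimisers of $f/(ph)$ lie within $\varepsilon$ of $p^*$. Along a subsequence converging to $f$, the rescaled profiles converge uniformly to $f/(ph)$, because $L_u=(M_u-h)/(ph)+O(\|M_u-h\|_\infty^2)$. ∎

## 3 Counting the Stationary and Optimal Shapes

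In this section $n\ge2$, and zeros are counted with multiplicity. Constants are absolute, except in Section 3.3.

### 3.1 Extreme Shapes

**Lemma 2.** *There is $c_0>0$ such that $L_u'$ has at most one zero in $(0,c_0/n]$ and none in $[2n,\infty)$.*

*Proof.* Let $r_i=u_i^p/M_u(p)$. These numbers have mean one. With $\psi=\Gamma'/\Gamma$ and $\phi(r)=r\ln r-r+1\ge0$, differentiation of (1) gives $p^2L_u'=A_u-A_0$, where
$$
A_u=p\frac{M_u'}{M_u}-\ln M_u=\frac1n\sum_i\phi(r_i),\qquad A_0(p)=\ln p+\psi(1+1/p). \tag{3}
$$
Since $r_i\le n$, we have $0\le A_u\le\ln n$. For $p\ge2n$, we have $A_0(p)\ge\ln(2n)+\psi(1)>\ln n$.

By (2), both $A_0$ and $pA_0'$ equal $p/2+O(p^2)$ near zero. At a zero $p\le c_0/n$ of $L_u'$, every $\phi(r_i)$ is therefore at most $c_0$. For small $c_0$, each $r_i$ is then so close to one that $r_i\ln^2r_i\ge\frac32\phi(r_i)$. Consequently
$$
pA_u'=\frac1n\sum_ir_i\ln^2r_i-A_u^2\ \ge\ \tfrac32A_0-A_0^2\ >\ pA_0' .
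$$
So $A_u-A_0$ has a positive derivative at each such zero, and there is at most one. ∎

### 3.2 Upper Bound

Fix $P\in[c_0/n,2n]$, and let $k$ be the number of zeros of $L_u'$ in $[P,2P]$. Put $P'=3P/2$ and
$$
\omega(\tau)=\frac{w(\tau/P')}{P'}\asymp\frac P{(P+\tau)^2}\qquad(\tau\ge0).
$$

**Lemma 3.** *If $k\ge C\ln n$, there are real numbers $\tau_1,\dots,\tau_n$ such that the signed measure $\Delta=\frac1n\sum_i\delta_{\tau_i}-\omega\,d\tau$ satisfies*
$$
\Big|\int\tau^je^{-(1+\mathrm i\xi)\tau}\,d\Delta\Big|\le3\cdot12^j\,j!\,e^{-ck}\qquad(j\ge0,\ |\xi|\le\tfrac1{12}). \tag{4}
$$

*Proof.* Normalise $\max u_i=1$, and write $M=M_u$ and $\Phi=\ln(M/h)=pL_u$. Since $(p^2L_u')'=p\Phi''$, Rolle's theorem gives at least $k-1$ zeros in $[P,2P]$ for
$$
W=M^2h^2\Phi''=h^2(MM''-M'^2)-M^2(hh''-h'^2).
$$
Both $M$ and $h$ are Laplace transforms of probability measures on $[0,\infty)$. So $W$ is holomorphic, with $|W|\le CP^{-2}$, on $\operatorname{Re}z>P/2$.

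For $p,q\in[P,2P]$, the Blaschke factor of this half-plane has modulus $|p-q|/(p+q-P)\le\frac12$. Also $M,h\ge c/n$ on $[P,2P]$. Therefore
$$|\Phi''|\le Cn^4P^{-2}2^{-k}\quad\text{on }[P,2P].$$

Choose a zero $p_0\in[P,2P]$ of $L_u'$, and rescale $u$ so that $L_u(p_0)=0$. This leaves $\Phi''$ unchanged and makes $\Phi(p_0)=\Phi'(p_0)=0$. Integrating twice gives $|\Phi|\le Cn^42^{-k}$. Since $k\ge C\ln n$, it follows that $|M-h|\le e^{-k/2}$ on $[P,2P]$.

Let $\tau_i=-P'\ln u_i$. Then $\hat\Delta(z)=(M-h)(P'z)$ is bounded by $3$ on the disc $|z-1|\le\frac13$, and by $e^{-k/2}$ on its real diameter. The two-constants theorem, applied in each half-disc, gives $|\hat\Delta|\le3e^{-ck}$ on $|z-1|\le\frac16$. Cauchy's estimates with radius $\frac1{12}$ yield (4). ∎

**Proposition 2.** *We have $k\le C\big(\ln n+\min\{\sqrt{nP},\,n/P\}\big)$.*

*Proof.* Assume $k\ge C_0\ln n$, with $C_0$ large. For a polynomial $Q$, put $\|Q\|_*=\sum_j|Q^{(j)}(0)|$. Leibniz's rule gives
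$$\|Q_1Q_2\|_*\le2^{\deg Q_1+\deg Q_2}\|Q_1\|_*\|Q_2\|_*.$$
Moreover $\|(e\tau/l)^l\|_*\le e^l$, and the Laguerre polynomials $\mathcal L_l(\tau)=\sum_j\binom lj(-\tau)^j/j!$ have $\|\mathcal L_l\|_*=2^l$.

Let $m=2\lfloor\varepsilon k\rfloor$. Every polynomial $Q$ tested below has degree at most $3m$ and satisfies $\|Q\|_*\le C^m$. For a small absolute $\varepsilon$, (4) therefore gives
$$
\Big|\int Q(\tau)e^{-(1+\mathrm i\xi)\tau}d\Delta\Big|\le e^{-m}\qquad(|\xi|\le\tfrac1{12}). \tag{5}
$$
We take $C_0$ so large that $m$ is large and each error $Ce^{-cm}$ below is less than $(nm)^{-10}$. Note that $\omega\ge c/(nm^2)$ on $[0,2m]$.

*Step 1: a node in the tail.* For large even $l$, let $\gamma_l(\tau)=(e\tau/l)^le^{-\tau}$. This function is non-negative on $\mathbb R$, at most $1$ on $[0,\infty)$, and at least $\frac12$ on $[l-1,l+1]$. It is at most $e^{-c(l+\tau)}$ on $[0,\infty)\setminus[l/2,2l]$.

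Hence the $\omega$-integral of $(\tau-m/2)(2m-\tau)\gamma_m(\tau)$ is at least $c/(nm^2)-Ce^{-cm}$. By (5), the average of this function over the nodes is positive. So some node $\tau_*$ lies in $(m/2,2m)$.

*Step 2: its weight.* Choose an even $l$ with $|l-\tau_*|\le1$. The Fejér kernel
$$F(\tau)=\Big(\frac{\sin(\tau/24)}{\tau/24}\Big)^2$$
is an average of the functions $e^{-\mathrm i\xi\tau}$ with $|\xi|\le\frac1{12}$. Thus the bound (5) also holds for the non-negative test function $F(\tau-\tau_*)\gamma_l(\tau)$. Keeping only the node $\tau_*$, we get
$$
\frac1{2n}\le\omega(l/2)\int_{\mathbb R}F+Ce^{-cm}\le\frac{CP}{m^2}+Ce^{-cm}.
$$
Hence $m\le C\sqrt{nP}$. This suffices when $P\le1$, so assume $P>1$.

*Step 3: a node at the edge.* The $\mathcal L_l$ are orthonormal for $e^{-\tau}d\tau$ on $[0,\infty)$. Their partial sums $\mathcal L_j^{(1)}=\sum_{l\le j}\mathcal L_l$ are orthogonal for $\tau e^{-\tau}d\tau$, with squared norms $j+1$. So
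$$Q=\sum_{l<m}(m-l)\mathcal L_l=\sum_{j<m}\mathcal L_j^{(1)}$$
satisfies $\int_0^\infty Q^2e^{-\tau}\ge m^3/3$ and $\int_0^\infty\tau Q^2e^{-\tau}\le m^2$. As $\omega$ is non-increasing,
$$
\int_0^\infty\Big(\frac6m-\tau\Big)Q^2e^{-\tau}\omega\ \ge\ \omega(6/m)\int_0^\infty\Big(\frac6m-\tau\Big)Q^2e^{-\tau}\ \ge\ m^2\omega(6/m).
$$
By (5), some node satisfies $\tau_*<6/m$. It may be negative.

*Step 4: its weight.* Let $r=\lfloor m/24\rfloor+1$ and $l<r$. Then $\mathcal L_l(\tau_*)\ge1$ if $\tau_*\le0$, and $\mathcal L_l(\tau_*)\ge2-e^{l\tau_*}\ge\frac12$ otherwise. Applying (5) to $(\sum_{l<r}\mathcal L_l)^2$ gives
$$
\frac{r^2}{8n}\le r\,\omega(0)+e^{-m}\le\frac{Cr}P+e^{-m}.
$$
Hence $m\le Cn/P$. ∎

### 3.3 Prescribing the Optimal Shapes

Fix $p_1,\dots,p_k\in[a,b]$, with repetitions allowed. In this subsection, constants depend only on $b/a$. Define
$$
\Lambda=k\Big(a+\frac ka\Big),\qquad s=\frac a{2k},\qquad B(z)=\prod_{j=1}^k\Big(\frac{z-p_j}{z+p_j}\Big)^2,\qquad R(z)=\frac{z}{z+s}B(z).
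$$
We shall build a sample with $M_u=h+\eta R+E$, where the error $E$ never outweighs $\eta R$.

Let $q_1,\dots,q_d$, with $d=3k$, list each $p_j$ twice and then $k$ copies of $a$. Let $V$ be the real span of the functions $t^je^{-qt}$, where $q$ is in this list and $j$ is less than its multiplicity.

**Lemma 4.** *We have $R=1+\hat f$, where $\int_0^\infty f=-1$ and $|f|\le C\Lambda w$.*

*Proof.* Take $f(t)=\frac1{2\pi\mathrm i}\oint R(z)e^{zt}dz$, along the boundary of $\{|z|\le4kb,\ \operatorname{Re}z\le0\}$. On this contour $|R|\le\frac43\big(\frac{4k+1}{4k-1}\big)^{2k}\le C$. Hence $|f|\le Cka$.

On the imaginary axis, each of the $2k+1$ factors of $R$ has modulus at most one. The sum of the moduli of their first derivatives has integral at most $Ck$ and supremum at most $Ck/a$. The sum of the moduli of their second derivatives has integral at most $Ck/a$. Fourier inversion gives
$$t^2|f(t)|\le\frac1{2\pi}\int|R''(\mathrm iy)|\,dy\le \frac{Ck^2}a.$$
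Finally, $\int f=R(0)-1=-1$. ∎

**Lemma 5.** *There are $T\le C/s$ and a linear operator $S$ on bounded measurable functions on $[0,\infty)$ with the following properties. Whenever $|\varphi|\le1$,*

(i) *$S\varphi$ is Lipschitz and vanishes on $[T,\infty)$, with $|S\varphi|\le C$ and $|(S\varphi)'|\le C\Lambda w$;*

(ii) *$\big|\int_0^\infty(S\varphi-\varphi)g\big|\le\frac14\|g\|_1$ for every $g\in V$.*

*Proof.* Identify functions of $t$ with radial functions of $y\in\mathbb R^2$ through $t=|y|^2$. This multiplies integrals by $\pi$. Fix a smooth radial cut-off $\chi$, equal to $1$ on $|y|\le1$ and to $0$ on $|y|\ge2$.

For a constant $A\ge1$ chosen below, put $\rho^2=Ak/a$ and $\Omega^2=Aka$. Let $\Pi$ be the Fourier multiplier $\chi(\cdot/\Omega)$, and let $\chi_\rho=\chi(\cdot/\rho)$. Set $S\varphi=\chi_\rho\Pi\varphi$ and $T=4\rho^2$.

(i) Since $1/\rho\le\Omega$, we have $|\nabla^jS\varphi|\le C\Omega^j$ for $j\le2$. The gradient vanishes at the origin. So, in the variable $t$,
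$$|(S\varphi)'(t)|\le C\min\{\Omega^2,\Omega/\sqrt t\}.$$
It follows that $(1+t^2)|(S\varphi)'(t)|\le C(\Omega^2+\Omega\rho^3)\le CA^2\Lambda$.

(ii) By scaling, assume $a=1$. For $g\in V$, the rational function $r(z)=-\hat g(-z)$ vanishes at infinity and is bounded by $\|g\|_1$ on the imaginary axis. Its poles are among the $q_j$, with at most their multiplicities. Apply the maximum principle to $r(z)\prod_j\frac{z-q_j}{z+q_j}$ in the right half-plane. This shows that $|r|\le C^k\|g\|_1$ on the boundary $\mathcal C$ of the rectangle $[\frac12,b+1]+\mathrm i[-1,1]$.

By the residue theorem,
$$
g=\frac1{2\pi\mathrm i}\oint_{\mathcal C}r(z)\,e_z\,dz,\qquad e_z(y)=e^{-z|y|^2}.
$$
The Fourier transform of $e_z$ is $(\pi/z)e^{-|\xi|^2/(4z)}$. Both $\operatorname{Re}z$ and $\operatorname{Re}(1/z)$ are at least $c$ on $\mathcal C$. The $L^1(\mathbb R^2)$ norm of a function is controlled by the Sobolev $H^2$ norm of its Fourier transform. Therefore
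$$
\|(1-\chi_\rho)e_z\|_1+\|e_z-\Pi e_z\|_1\le Ce^{-cAk}\qquad(z\in\mathcal C),
$$
with constants independent of $A$.

Since $\Pi$ is bounded on $L^1$ uniformly in $\Omega$, we obtain
$$\|g-\Pi(\chi_\rho g)\|_1\le C^ke^{-cAk}\|g\|_1.$$
For large $A$, this is at most $\frac14\|g\|_1$. As $g\mapsto\Pi(\chi_\rho g)$ is the adjoint of $S$, (ii) follows. ∎

**Lemma 6.** *Let $E$ be holomorphic on $\operatorname{Re}z>0$, with $|E(z)|\le|z|/\operatorname{Re}z$. If $E$ vanishes at $q_1,\dots,q_d$, then $|E(p)|\le CB(p)$ for every $p>0$.*

*Proof.* Put $B_d(p)=\prod_j|p-q_j|/(p+q_j)$ and $\varepsilon=\min\{p/2,a/(4d)\}$. On $\operatorname{Re}z>\varepsilon$ we have $|E(z)/z|\le1/\varepsilon$. Dividing by the Blaschke product of that half-plane gives
$$
|E(p)|\le\frac p\varepsilon\prod_j\frac{|p-q_j|}{p+q_j-2\varepsilon}\le\frac p\varepsilon\Big(1-\frac1{2d}\Big)^{-d}B_d(p)\le C\Big(1+\frac{dp}a\Big)B_d(p).
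$$
The function $E(1/z)$ obeys the same growth bound and vanishes at the points $1/q_j\ge1/b$. The same argument therefore gives $|E(p)|\le C(1+db/p)B_d(p)$.

With $v=\min\{p/a,a/p\}$, the $k$ extra copies of $a$ ensure that $B_d(p)\le e^{-kv}B(p)$. Thus $|E(p)|\le C(1+kv)e^{-kv}B(p)\le CB(p)$. ∎

**Proposition 3.** *If $n\ge C\Lambda$, there is $u\in(0,1]^n$ such that $L_u\ge0$ on $(0,\infty)$, with equality exactly at $p_1,\dots,p_k$. Moreover, $L_u/B$ extends to a positive analytic function on $[a,b]$.*

*Proof. Step 1: a family of samples.* By Lemma 4, we can choose $\eta=c/\Lambda$ with $\eta|f|\le w/4$. The function
$$F(t)=\eta+\int_0^t(w+\eta f)$$
increases from $\eta$ to $1$, and $z\hat F(z)=h(z)+\eta R(z)$. For $g\in V$, set
$$
\varphi_g=\frac g{\sqrt{1+g^2}},\qquad F_g=F+\frac4nS\varphi_g .
$$
For $n\ge C\Lambda$, Lemma 5 gives $F_g(0)\ge0$, $F_g'\ge w/2$ and $F_g(\infty)=1$. The quantiles
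$$t_i(g)=\min\{t\ge0:F_g(t)\ge(i-1)/n\},\qquad1\le i\le n,$$
thus depend continuously on $g$. Their empirical distribution function $N_g$ satisfies $0\le N_g-F_g\le1/n$.

Consequently $D_g=N_g-F$ satisfies $|D_g|\le C/n$, and $D_g\ge0$ on $[T,\infty)$. With $u_i(g)=e^{-t_i(g)}$, we have
$$
M_{u(g)}(z)=z\hat N_g(z)=h(z)+\eta R(z)+z\hat D_g(z). \tag{6}
$$

*Step 2: choice of $g$.* Define a continuous map $\Psi:V\to V^*$ by $\langle\Psi(g),v\rangle=\int D_gv$. By Lemma 5(ii),
$$
\langle\Psi(g),g\rangle\ge\frac4n\Big(\int\varphi_gg-\frac14\|g\|_1\Big)-\frac1n\|g\|_1=\frac4n\Big(\int\varphi_gg-\frac12\|g\|_1\Big).
$$
As $r\to\infty$, the integral $\int\varphi_{rg}\,g$ increases to $\|g\|_1$. By Dini's theorem, the convergence is uniform on the unit sphere of $V$. Hence, for a sufficiently large closed Euclidean ball $\mathcal B\subset V$ centred at zero,
$$
\langle\Psi(g),g\rangle>0\qquad(g\in\partial\mathcal B). \tag{7}
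$$
By Brouwer's theorem, $\Psi$ has a zero in $\mathcal B$.

*Step 3: positivity.* Let $g$ be any zero of $\Psi$. Then $E(z)=z\hat D_g(z)$ vanishes at $q_1,\dots,q_d$, and $|E(z)|\le(C/n)|z|/\operatorname{Re}z$. Lemma 6 gives $|E|\le CB/n$ on $(0,\infty)$.

On $[s,\infty)$ we have $B/2\le R\le B$. So, for $n\ge C\Lambda$,
$$
\tfrac14\eta B\le M_{u(g)}-h\le2\eta B\quad\text{on }[s,\infty). \tag{8}
$$
For $0<p\le s$ we have $B(p)\ge\frac19$, so $\eta R(p)\ge\eta p/(18s)$. Since $D_g\ge0$ beyond $T$,
$$E(p)\ge-\frac{CpT}n\ge-\frac{Cp}{ns}.$$
Thus $M_{u(g)}>h$ on $(0,s]$ when $n\ge C\Lambda$. Both claims now follow from (1). ∎

### 3.4 Main Result

**Theorem 1.** *There are absolute constants $c,C,n_0>0$ such that the following holds for all $n\ge n_0$ and $1\le b\le\infty$. Put $N=\min\{\sqrt{nb},\,n^{2/3}\}$.*

(i) *For every $u\in(0,\infty)^n$, the profile $L_u$ has at most $CN$ stationary points in $(0,b)$, counted with multiplicity.*

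(ii) *For some $u\in(0,\infty)^n$, at least $cN$ distinct points of $(0,b)$ are global minimisers of $L_u$ on $(0,\infty)$.*

*Moreover, fix $0<a<b<\infty$. The largest Łojasiewicz exponent of $J_u$, over all $u$ and all stationary points with $p\in[a,b]$, equals $1-1/r_n$ with $r_n\asymp\sqrt n$ as $n\to\infty$.*

*Proof.* (i) Use Lemma 2, and sum Proposition 2 over the values $P=2^jc_0/n$, $j\ge0$, below $\min\{b,2n\}$. The terms $\min\{\sqrt{nP},n/P\}$ grow geometrically up to $P=n^{1/3}$ and then decay geometrically. The total is $O(\ln^2n+N)=O(N)$.

(ii) Let $P=\min\{b/3,n^{1/3}\}$ and $k=\lfloor c\sqrt{nP}\rfloor$. Then $k(P+k/P)\le(c+c^2)n$. For small $c$, Proposition 3 applies to any $k$ distinct points of $[P,2P]$.

Finally, (i) gives $r_n=O(\sqrt n)$. Proposition 3 with $p_1=\dots=p_k$ and $k\asymp\sqrt n$ gives $r_n\ge2k$. ∎

**Remark 1.** The minimisers in (ii) are strict. Every sufficiently close sample therefore still has at least $cN$ local minimisers.

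## 4 Application to Joint Image Recovery and Feature Extraction

From now on, $0<a<b<\infty$, $\delta$ and $\mu_\beta$ are fixed. We write $\mathbf 1=(1,\dots,1)$.

### 4.1 Weak Scale Prior

**Theorem 2.** *Let $K$ be injective, let $p_1,\dots,p_k\in[a,b]$, and let $n\ge C(a,b)k^2$. For all sufficiently small $\sigma$ and $1/\sigma_\beta$, there are data $y$ and an analytic curve $z(p)=(x(p),p\mathbf1,\beta(p)\mathbf1)$ with the following property. For all sufficiently large $\lambda$ and $\zeta$, the global minimisers of $\Theta$ are exactly $z(p_1),\dots,z(p_k)$, and*
$$
\Theta(z(p))-\min\Theta=\vartheta(p)\prod_{j=1}^k(p-p_j)^2\qquad(p\in[a,b]), \tag{9}
$$
*where $\vartheta$ is positive and analytic.*

*Proof.* We keep the notation of Proposition 3.

*Step 1: elimination of $x$ and $\beta$.* Choose $\beta_0$ with $e^{\beta_0}u_i(g)>\delta_1$ for all $i$ and all $g\in\mathcal B$. Define $\bar x_i(g)>0$ by $C_\delta(\bar x_i(g))=e^{\beta_0}u_i(g)$, and take $y=K\bar x(g)$. For $\epsilon=(\sigma^2,\kappa)$, let
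$$
L_g^\epsilon(p)=\frac1n\min_{x\in\mathbb R^n,\ \beta\in\mathbb R}\Theta(x,p\mathbf1,\beta\mathbf1)-\beta_0 .
$$
Write $J=J^\kappa_{C_\delta(x)}(p,\beta)$. Since $C_\delta\ge\delta_1-\delta_2>0$, this function is bounded below and coercive in $\beta$, uniformly in $x$, $\kappa$ and $p\in[a,b]$.

Comparison with $(x,\beta)=(\bar x,0)$ shows that, as $\epsilon\to0$, minimisers have bounded $\beta$ and $\|x-\bar x\|=O(\sigma)$. They solve
$$
K^\top K(x-\bar x)+n\sigma^2\nabla_xJ=0,\qquad\partial_\beta J=0 .
$$
At $\epsilon=0$, this analytic system has a unique solution, with an invertible block-triangular Jacobian in $(x,\beta)$. We apply the implicit function theorem, uniformly on the compact set $[a,b]\times\mathcal B$. For small $\epsilon$, the minimiser is unique and continuous in $g$. It extends holomorphically in $p$ to a fixed complex neighbourhood $\mathcal U$ of $[a,b]$, and $x-\bar x=O(\sigma^2)$.

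The data term is thus $O(\sigma^2)$. Hence $L_g^\epsilon\to L_{u(g)}$ uniformly on $\mathcal U\times\mathcal B$.

*Step 2: choice of the data.* By (6), the coordinates of $\Psi(g)$ are, up to signs, the derivatives of $(M_{u(g)}-h-\eta R)/z$ at the nodes $q_j$. Define $\Psi^\epsilon$ by the same formulae, with
$$M_g^\epsilon(z)=h(z)\exp\big(zL_g^\epsilon(z)\big)$$
in place of $M_{u(g)}$. Then $\Psi^\epsilon\to\Psi$ uniformly on $\mathcal B$. By (7), $\Psi^\epsilon$ has a zero $g_\epsilon$ for small $\epsilon$. For this choice, $(M^\epsilon_{g_\epsilon}-h)/B$ is holomorphic on $\mathcal U$.

Every cluster point $g$ of $g_\epsilon$ as $\epsilon\to0$ is a zero of $\Psi$. By the maximum principle, the quotient converges uniformly on $[a,b]$ to $(M_{u(g)}-h)/B$ along the corresponding subsequence. This limit is at least $\eta/4$ by (8). So $L^\epsilon_{g_\epsilon}/B$ is positive on $[a,b]$ for all small $\epsilon$. This proves the theorem among constant maps $p$ and $\beta$.

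*Step 3: non-constant maps.* Let $\Theta_0$ denote $\Theta$ without its TV terms. It is smooth and coercive. Its sublevel set at height $\Theta(z(p_1))$ lies in a box $[-r,r]^n\times[a,b]^n\times[-r,r]^n$, on which $\Theta_0$ is Lipschitz.

In this box, replacing $p$ and $\beta$ by their means changes $\Theta_0$ by at most $C'(\mathrm{TV}(p)+\mathrm{TV}(\beta))$. Here $C'$ does not depend on $\lambda$ or $\zeta$. If $\lambda,\zeta>C'$, every global minimiser therefore has constant $p$ and $\beta$. ∎

By [1, Lemma 1], the iterates of P-SASL-PAM satisfy
$$
\Theta(z^{\ell+1})\le\Theta(z^\ell)-\tfrac\mu2\|z^{\ell+1}-z^\ell\|^2, \tag{10}
$$
where $\mu>0$ depends only on the step sizes and on the lower bound for the preconditioners.

**Corollary 1.** *For large $n$ and any injective $K$, there are $k\asymp\sqrt n$ and an instance of $\Theta$ with a unique minimiser $z^*$ such that:*

(i) *the Łojasiewicz exponent of $\Theta$ at $z^*$ is at least $1-1/(2k)$;*

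(ii) *for any method satisfying (10) and any neighbourhood of $z^*$, there is $c'>0$ such that, for all large $\ell$, some starting point in this neighbourhood gives $\|z^\ell-z^*\|\ge c'\ell^{-1/(2k-2)}$.*

*Proof.* Apply Theorem 2 with $p_1=\dots=p_k=p^*\in(a,b)$.

(i) At $z(p)$, the gradient $\nabla_x\Theta_0$ vanishes and $\nabla_\beta\Theta_0$ has mean zero. By (9), the mean of $\nabla_p\Theta_0$ is $O(|p-p^*|^{2k-1})$.

At a constant vector, $\partial\mathrm{TV}$ contains a ball about zero in the space of zero-mean vectors. For large $\lambda$ and $\zeta$, the zero-mean parts of the gradient can thus be cancelled. Hence $\operatorname{dist}(0,\partial\Theta(z(p)))=O(|p-p^*|^{2k-1})$. Comparison with (9) gives (i).

(ii) Start from $z^0=z(p^*+r)$, so that $\|z^0-z^*\|\ge r$. By (9), (10) and the Cauchy–Schwarz inequality,
$$
\|z^\ell-z^0\|^2\le\frac{2\ell}\mu\big(\Theta(z^0)-\min\Theta\big)\le C'\ell r^{2k}.
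$$
For $r=(4C'\ell)^{-1/(2k-2)}$, this gives $\|z^\ell-z^*\|\ge r/2$. ∎

### 4.2 Fixed Scale Prior

In [1] the Gaussian prior on $\beta$ is imposed at every pixel, so its influence does not fade as a region grows. This caps the ambiguity.

**Theorem 3.** *For each $\kappa>0$ there is a finite $N_\kappa\ge2$, depending only on $\kappa$, $a$ and $b$, with the following property. For all $n$, $u$ and $\mu_\beta$, each stationary value of $L_u^\kappa$ on $[a,b]$ is attained at most $N_\kappa$ times in $[a,b]$, counted with multiplicity.*

*In particular, $L_u^\kappa$ has at most $N_\kappa$ global minimisers on $[a,b]$, and the Łojasiewicz exponents of $J_u^\kappa$ at stationary points with $p\in[a,b]$ are at most $1-1/N_\kappa$.*

*Proof. Step 1: level sets.* Shift $\beta$ by $\mu_\beta-1/\kappa$ and rescale $u$. Up to a constant, the criterion becomes $M_ue^{-p\beta}+\kappa\beta^2/2+G$. Its minimiser $\beta>0$ and its profile $L$ satisfy
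$$
\kappa\beta=pM_ue^{-p\beta},\qquad L=\kappa\beta/p+\kappa\beta^2/2+G .
$$
Thus $M_u(p)=H(p,L(p))$, where
$$
H(p,v)=\frac{\kappa\theta}pe^{p\theta},\qquad\theta=-\frac1p+\sqrt{\frac1{p^2}+\frac{2(v-G(p))}\kappa}.
$$
The function $H$ is holomorphic near each real point with $p>0$ and $v\ge G(p)$. Each solution of $L=v$ is a zero of $M_u-H(\cdot,v)$ of at least the same multiplicity.

At a stationary point, the quantity in (3) satisfies
$$0\le A_u=\frac{\psi(1+1/p)}{\kappa\beta}-\ln\frac{\kappa\beta}p.$$
This bounds $\beta$ above. So all stationary values lie in a fixed compact set.

*Step 2: a limiting measure.* Suppose that the theorem fails along samples $u^m$ with stationary values $v_m$. After passing to a subsequence, we may assume that:

- $v_m\to v$;
- for some $p^*\in[a,b]$, the number of solutions in each neighbourhood of $p^*$ tends to infinity, which forces $v\ge G(p^*)$;
- the empirical measures $\nu_m$ of the numbers $\ln u_i^m$ converge vaguely to a measure $\nu$ of mass at most one.

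Fix $j\ge0$ and an even $l>j$. Choose three consecutive groups of solutions, of sizes $l+1$, $j+1$ and $l+1$ from left to right, all tending to $p^*$. On each group, the divided differences of $M_{u^m}$ and $H(\cdot,v_m)$ agree.

By the Hermite–Genocchi formula, the divided difference of $p\mapsto e^{pt}$ on $r+1$ nodes is $t^r/r!$ times an average of $e^{\xi t}$ over their convex hull. Call the three averages $e_m^-$, $e_m$ and $e_m^+$. The ordering of the groups gives $e_m\le e_m^-+e_m^+$ on $\mathbb R$. Hence $\int t^le_m\,d\nu_m$ stays bounded.

The tails of $\int t^je_m\,d\nu_m$ are therefore uniformly small, and we may pass to the limit:
$$
\int t^je^{p^*t}\,d\nu(t)=\partial_p^jH(p^*,v)\qquad(j\ge0).
$$

*Step 3: contradiction.* Since $H$ is analytic, summing the even moments shows that $\int\cosh(\varepsilon t)e^{p^*t}d\nu<\infty$ for some $\varepsilon>0$. So $M_\nu(p)=\int e^{pt}d\nu$ is analytic on $(0,p^*+\varepsilon)$ and equals $H(p,v)$ near $p^*$.

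If $\nu=0$, then $G=v$ near $p^*$, which is false. Otherwise, the analytic function
$$p\mapsto\min_\beta\big(M_\nu(p)e^{-p\beta}+\kappa\beta^2/2\big)+G(p)$$
equals $v$ near $p^*$, and hence on $(0,p^*]$. But it is at least $G(p)$, which tends to $+\infty$ as $p\to0$. ∎

**Remark 2.** Necessarily $N_\kappa\to\infty$ as $\kappa\to0$. This follows from Steps 1 and 2 of the proof of Theorem 2, with $x$ frozen at $\bar x$.

## 5 Conclusions

A single law fits all generalised Gaussian shapes equally well, and the accuracy with which $n$ pixels can imitate it determines the worst-case ambiguity of the shape. The tail of its density $w$ gives the order $n^{1/2}$ on bounded ranges. The tail and the edge together give $n^{2/3}$ on the whole half-line.

These are worst-case statements, and the sharp counts concern one region with a flat scale prior. For the full objective of [1] we have proved lower bounds only, in a regime of weak prior that need not include the value $\sigma_\beta=1$ used in its experiments. The thresholds in Theorem 2 and the constant in Theorem 3 are not explicit, and the growth rate of $N_\kappa$ remains open.
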